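# Sequential Sampling and the Robust Minimax Bound

Claude

*Autonomous unpublished manuscript*

Rieder (1980) minimized the probability of over- or undershooting a real parameter in shrinking contamination and total variation neighborhoods, for a fixed sample size. We study, in the local asymptotic setting, how far sequential sampling can lower the maximum expected sample size. Choose units in which error probability $\alpha$ requires the fixed size $z^2$, where $z=\Phi^{-1}(1-\alpha)$. Then every sequential estimate needs at least $z^2-A+\log(1+A)$, where $1/(1+A)$ is the efficiency of Rieder's estimate at the ideal model. The fixed size can be beaten exactly when $A>0$, and the infimum over all models is the Kiefer–Weiss constant. If the score has a continuous law and is not truncated everywhere, we find the minimax expected size up to $o(1)$ as $\alpha\to0$. It distinguishes contamination from total variation, which the fixed-sample bound does not.

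## 0. Introduction

Suppose that a parameter is to be located within a prescribed margin, that each of the two ways of missing it may have probability at most $\alpha$, and that the laws of the observations are known only up to a small neighborhood. For a fixed number of observations, Huber (1968) solved this problem in the location case, and Rieder (1980) solved it asymptotically for smooth families. The optimal estimate is built on a truncated score, and its risk is that of a robust test. Rieder (1981) removed the restriction to regular estimates, and Ruckdeschel (2010) computed higher order terms of the risk. The present paper removes the restriction to a fixed sample size.

Classical results suggest that nothing is gained. For a normal mean with known variance, sequential sampling is useless in the minimax sense (Stein and Wald (1947), Wolfowitz (1950)). Efroimovich (1980) gives an asymptotic counterpart for locally asymptotically normal families. Under contamination, however, the disagreement between two estimates tells something about the side on which the outliers lie, and this can be used to decide when to stop.

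Let $n(\alpha)$ be the minimax expected sample size in the units above. We prove four results.

First, $n(\alpha)\ge z^2-A+\log(1+A)$ in every model and at every level $\alpha<\frac12$ (Theorem 2.3). For normal location and $\alpha=.025$, no procedure saves as much as 3.2% of the observations.

Second, $n(\alpha)<z^2$ whenever $A>0$ (Theorem 4.2). Thus a fixed fraction of the observations can be saved, unless the score takes only one positive and one negative value.

Third, the infimum of $n(\alpha)$ over all models is the value of the Kiefer–Weiss testing problem for Brownian motion (Theorem 4.3). At $\alpha=.05$ this is a saving of about 30%.

Fourth, if the score has a continuous law and is not truncated everywhere, then $z^2-n(\alpha)$ converges as $\alpha\to0$, and we identify the limit (Theorem 3.1). This shows that the function $A-\log(1+A)$ in the first result cannot be lowered. It also shows that the contamination radius $\varepsilon$ and the total variation radius $\delta$ no longer enter only through $\varepsilon+2\delta$.

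The closest sequential work known to me concerns tests. Huber (1965) and Quang (1985) treat robust probability ratio tests, the latter in shrinking neighborhoods. Fauss, Poor and Zoubir (2026) treat a nonparametric Kiefer–Weiss problem. Wang and Ramdas (2023) construct robust confidence sequences for a mean and bound the order of their width. Unlike a test, an estimate must succeed at all parameter values, which in effect confines its stopping rule to invariant statistics. Our lower bounds measure the price of this confinement. The reduction is the Hunt–Stein averaging argument, used for sequential problems by Kiefer (1957).

## 1. The model

Fix an interior point $\theta$ of the parameter set and write $P=P_\theta$. Inner products and norms refer to $L^2(P)$. As in Rieder (1980), assume that $P_\zeta\ll P$ for $\zeta$ near $\theta$, and that
$$
\frac{2\big((dP_\zeta/dP)^{1/2}-1\big)}{\zeta-\theta}\to\Lambda\neq0\quad\text{in }L^2(P)\quad\text{as }\zeta\to\theta. \tag{1.1}
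$$
Let $\varepsilon,\delta\ge0$ and $\tau>0$ satisfy
$$
0<\eta:=\frac{\varepsilon+2\delta}{2\tau}<\int\Lambda^+dP. \tag{1.2}
$$
Determine $d'<0<d''$ so that
$$
q_1=(\Lambda-d'')^+/\eta,\qquad q_2=(d'-\Lambda)^+/\eta
$$
are probability densities with respect to $P$. Put $\psi^*=d'\vee\Lambda\wedge d''$. Rieder's minimax risk for $N$ observations is $\Phi(-\tau\|\psi^*\|)$.

Let $\mathcal W_{N,t}$ be the set of infinite products $\otimes_iQ_i$ of probability measures satisfying, on all measurable sets,
$$
Q_i\ge(1-\varepsilon N^{-1/2})P_{\theta+tN^{-1/2}}-\delta N^{-1/2}. \tag{1.3}
$$
Replacing $(N,\varepsilon,\delta,\tau)$ by $(N/c^2,\varepsilon/c,\delta/c,\tau/c)$ changes only the unit of sample size, and nothing below requires $N$ to be an integer. We therefore normalize by $\tau\|\psi^*\|=1$, and write
$$
\psi=\tau\psi^*,\qquad J=\langle\psi,\Lambda\rangle,\qquad A=\frac{\|\Lambda\|^2}{J^2}-1,\qquad \Delta(x)=x-\log(1+x).
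$$
Throughout, $0<\alpha<\frac12$, $z=\Phi^{-1}(1-\alpha)$, and $\gamma_r$ is the density of $\mathcal N(0,r)$.

**Definition 1.1.** A *sequential estimate* is a sequence of stopping times $\nu_N$ and estimates $T_N$ based on the first $\nu_N$ observations. Both may be randomized. It has *level* $\alpha$ if, for every $C<\infty$ and both signs,
$$
\limsup_N\ \sup_{|t|\le C}\ \sup_{W\in\mathcal W_{N,t}}W\big(\pm(N^{1/2}(T_N-\theta)-t)>\tau\big)\le\alpha .
$$
Its *cost* is
$$
\sup_C\ \limsup_N\ \sup_{|t|\le C}\ \sup_{W\in\mathcal W_{N,t}}E_W\nu_N/N .
$$
The infimum of the costs at level $\alpha$ is denoted by $n(\alpha)$.

The fixed-sample solution has cost $z^2$. A second benchmark is
$$
K(\alpha)=\inf\{E\nu: r(\nu)\le\alpha\},\qquad r(\nu)=\tfrac12E\exp\big(-|B(\nu)|-\nu/2\big), \tag{1.4}
$$
where $B$ is standard Brownian motion and $\nu$ runs over randomized stopping times. The number $r(\nu)$ is the least average error probability of a test of drift $-1$ against drift $+1$ that stops at $\nu$. So $K(\alpha)$ is the value of the symmetric problem of Kiefer and Weiss (1957); see also Lai (1973).

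The contiguous part of the neighborhoods is described by the convex set
$$
\mathcal G=\{(\varepsilon+\delta)q-\delta q'-\varepsilon:\ q,q'\in L^2(P)\text{ probability densities}\}.
$$
Given $g\in\mathcal G$ and $t_N\to t$, truncate $q,q'$ at $N^{1/8}$ and renormalize them under $P_{\theta+t_NN^{-1/2}}$. Call the resulting function $g_N$. For large $N$, the measure $(1+N^{-1/2}g_N)\,dP_{\theta+t_NN^{-1/2}}$ is a probability $Q_N$ satisfying (1.3) at $t_N$. By (1.1), it has *tangent* $t\Lambda+g$, meaning that
$$
2N^{1/2}\big((dQ_N/dP)^{1/2}-1\big)\to t\Lambda+g\quad\text{in }L^2(P).
$$
Let $g_+$ and $g_-$ correspond to $(q,q')=(q_1,q_2)$ and $(q_2,q_1)$, and let $g_0$ be their average. Since $\eta(q_1-q_2)=\Lambda-\psi^*$,
$$
g_\pm=g_0\pm(\tau\Lambda-\psi). \tag{1.5}
$$

## 2. The cost of an estimate

Fix a sequential estimate of level $\alpha$ and finite cost $n$. Fix also a grid $s_j=j\beta$ with $\beta>0$, and a finite-dimensional space $H\subset L^2(P)$ of centered functions that contains $\psi$ and $\Lambda$.

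Call $\mu\in H$ *admissible* if $g_0+\mu\in\mathcal G$. Call a pair of finitely supported laws $\pi_+,\pi_-$ on $H'=\{h\in H:h\perp\psi\}$ *admissible* if $g_\pm+h\in\mathcal G$ on the support of $\pi_\pm$.

**Lemma 2.1.** *There are a filtration $(\mathcal F_j)$, a stopping time $\nu\in\{s_1,s_2,\dots,\infty\}$, and an adapted $H$-valued sequence $(Y_j)$ with the following properties. Under $\Pr_0$, we have $Y_0=0$, and $Y_{j+1}-Y_j$ is $\mathcal N(0,\beta I)$ and independent of $\mathcal F_j$. Define $\Pr_\mu$ on $\mathcal F_j$ by the density $\exp(\langle\mu,Y_j\rangle-s_j\|\mu\|^2/2)$. Then, for all real $t$ and all admissible $\mu,\pi_\pm$,*
$$
\beta\sum_{j\ge0}\Pr\nolimits_{t\Lambda+\mu}(\nu>s_j)\le n+\beta, \tag{2.1}
$$
$$
\sum_{j\ge1}E_0[L_j^+\wedge L_j^-;\ \nu=s_j]\le2\alpha, \tag{2.2}
$$
*where $L_j^\pm$ is the density on $\mathcal F_j$ of $\int\Pr_{t\Lambda\mp\psi+h}\,\pi_\pm(dh)$.*

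**Proof.** Round $\nu_N/N$ up to the next positive grid point $\bar\nu_N$. Define $Y_{N,j}\in H$ by
$$
\langle f,Y_{N,j}\rangle=N^{-1/2}\sum_{i\le s_jN}f(x_i)-s_j\langle f,g_0\rangle,\qquad f\in H.
$$
Take i.i.d. observations with tangent $g_0$. Along a subsequence, $(Y_{N,j},1\{\bar\nu_N\le s_j\})_{j\ge0}$ converges in law in the product topology. The limit defines $(Y_j)$, $\nu$ and their natural filtration. Independence of each increment from the past survives the limit.

For tangent $g_0+\mu$, the log likelihood ratio of the first $\lfloor s_jN\rfloor$ observations is $\langle\mu,Y_{N,j}\rangle-s_j\|\mu\|^2/2+o_P(1)$. Le Cam's third lemma, applied to finite partial sums, gives (2.1).

For (2.2), use the local parameters $t\mp(\tau+1/N)$ with contaminations $g_\pm+h$. By (1.5), the tangents are $g_0+t\Lambda\mp\psi+h$. The event $N^{1/2}(T_N-\theta)\ge t$ is an overshoot under the first mixture, and its complement is an undershoot under the second. For each $m$, the sum of these two probabilities is at least the finite-$N$ version of the first $m$ terms of (2.2). Let $N\to\infty$, using Fatou's lemma, and then let $m\to\infty$. $\square$

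Write $Y_j=S_j\psi+V_j$ with $V_j\in H'$, and put
$$
a=\Lambda/J-\psi\in H',\qquad Z_j=V_j-aS_j .
$$
Then $\|a\|^2=A$. The linear map $Z:H\to H'$ that sends $Y_j$ to $Z_j$ has kernel $\mathbb R\Lambda$. For admissible $\pi_\pm$, put
$$
\Gamma_j^\pm=\int\exp\big(\langle h,V_j\rangle-s_j\|h\|^2/2\big)\,\pi_\pm(dh),\qquad b_j=\tfrac12\log(\Gamma_j^+/\Gamma_j^-),
$$
$$
k_j(Y_j)=(\Gamma_j^+\Gamma_j^-)^{1/2}\int_0^\beta e^{-(s_j+r)/2}\gamma_r(S_j-b_j)\,dr .
$$

**Lemma 2.2.** *There are measurable $\varphi_j:H'\to[0,1]$, with $\varphi_0=0$ and $E_0\varphi_j(Z_j)$ nondecreasing in $j$, such that for all admissible $\mu,\pi_\pm$,*
$$
\beta\sum_{j\ge0}\big(1-E_\mu\varphi_j(Z_j)\big)\le n+\beta, \tag{2.3}
$$
$$
\sum_{j\ge1}E_0\big[\varphi_j(Z_j)k_j(Y_j)\big]\le2\alpha. \tag{2.4}
$$

**Proof.** The second distributional derivative of $e^{-|x|}$ is $e^{-|x|}$ minus twice the point mass at zero. The heat equation therefore gives
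$$
e^{-|x|}-e^{-\beta/2}(e^{-|\cdot|}*\gamma_\beta)(x)=\int_0^\beta e^{-r/2}\gamma_r(x)\,dr. \tag{2.5}
$$
For $t=0$,
$$
M_j:=L_j^+\wedge L_j^-=(\Gamma_j^+\Gamma_j^-)^{1/2}\exp(-|S_j-b_j|-s_j/2).
$$
Given $\mathcal F_j$ and $S_{j+1}$, the variables $\Gamma_{j+1}^\pm$ have means $\Gamma_j^\pm$. Concavity of the minimum and (2.5) yield $E_0(M_j-M_{j+1}\mid\mathcal F_j)\ge k_j(Y_j)$. Sum this over $j\ge i$ on the event $\{\nu=s_i\}$, and then over $i$. By (2.2),
$$
\sum_jE_0[k_j(Y_j);\ \nu\le s_j]\le2\alpha .
$$
For general $t$, the same argument applies under $\Pr_{t\Lambda}$ to $Y_j-s_jt\Lambda$.

The function $\chi_j(y)=\Pr_\mu(\nu\le s_j\mid Y_j=y)$ does not depend on $\mu$. Hence all assertions of the lemma hold with $\chi_j(Y_j+s_jt\Lambda)$ in place of $\varphi_j(Z_j)$, for every $t$. They also hold for the averages over $t\in[-m,m]$.

Take weak-$*$ limits of these averages in $L^\infty(H)$, along a subsequence $m\to\infty$ common to all $j$. The limits are invariant under translation along $\Lambda$, so they agree a.e. with functions of $Z$. Each term in (2.3) and (2.4) is nonnegative and weak-$*$ continuous, so both inequalities persist, as does the monotonicity. $\square$

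**Theorem 2.3.** *Under (1.1) and (1.2), for every $\alpha\in(0,\frac12)$,*
$$
n(\alpha)\ge\max\{K(\alpha),\ z^2-\Delta(A)\}.
$$

**Proof.** Take $\mu=0$, and let $\pi_\pm$ be point masses at zero. At $t=0$, (2.1) and (2.2) say that $E_0\nu\le n+\beta$ and $r(\nu)\le\alpha$, once $(S_j)$ is interpolated by independent Brownian bridges. Letting $\beta\to0$ gives $n\ge K(\alpha)$.

For the other bound, put
$$
\omega(s)=-\frac{d}{ds}\Phi(-\sqrt s)=\frac{e^{-s/2}}{2\sqrt{2\pi s}} .
$$
Multiplying the normal densities in (2.4) turns that inequality into
$$
\sum_{j\ge1}\int_0^\beta\omega(s_j+r)\,E\varphi_j(V_j-aS_{j,r})\,dr\le\alpha, \tag{2.6}
$$
where $S_{j,r}\sim\mathcal N(0,rs_j/(r+s_j))$ is independent of $V_j$.

Let $\xi$ be standard normal, and define nonincreasing $c_j\in[0,\infty]$ by $\Pr(|\xi|>c_j)=E_0\varphi_j(Z_j)$. The laws of $V_j-aS_{j,r}$ and $Z_j$ differ only in their variance along $a$, and the ratio of these variances lies in $[1/(1+A),1]$. By the Neyman–Pearson lemma,
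$$
E\varphi_j(V_j-aS_{j,r})\ge\Pr\big(|\xi|>c_j\sqrt{1+A}\big)=E[\ell(\xi);\ |\xi|>c_j],
$$
where $\ell$ is the density of $\mathcal N(0,1/(1+A))$ with respect to $\mathcal N(0,1)$. Put $\nu^*=\min\{s_j:|\xi|>c_j\}$. Then (2.3) and (2.6) give
$$
E\nu^*\le n+\beta,\qquad E\big[\ell(\xi)\Phi(-\sqrt{\nu^*})\big]\le\alpha. \tag{2.7}
$$

Polar coordinates give the familiar formula
$$
\Phi(-\sqrt s)=\frac1\pi\int_0^{\pi/2}\exp\Big(-\frac{s}{2\sin^2u}\Big)\,du .
$$
It shows that $\Phi(-\sqrt s)$ is log-convex in $s$, and that
$$
\Phi(-\sqrt{s+x})\le e^{-x/2}\Phi(-\sqrt s),\qquad x\ge0. \tag{2.8}
$$
Since $E\log\ell(\xi)=-\Delta(A)/2$, two applications of Jensen's inequality to (2.7) yield
$$
\alpha\ge e^{-\Delta(A)/2}\,\Phi\big(-\sqrt{n+\beta}\big)\ge\Phi\big(-\sqrt{n+\beta+\Delta(A)}\big).
$$
Let $\beta\to0$. $\square$

**Remarks.** (1) For normal location, Huber's estimate is at least as efficient as the median. So $A\le\pi/2-1$ and $\Delta(A)<.12$. At $\alpha=.025$ we have $z^2>3.84$, which gives the figure in the introduction.

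(2) The proof also limits early stopping. For $s_j\le z^2$, (2.7) and (2.8) give $\Pr(|\xi|>c_j\sqrt{1+A})\le e^{-(z^2-s_j)/2}$. Comparison of normal tails yields a constant $C$, depending only on $A$, such that
$$
E_0\varphi_j(Z_j)\le Ce^{-(z^2-s_j)/C}. \tag{2.9}
$$

## 3. The minimax result

In this section we assume that
$$
\text{the law of }\Lambda\text{ has no atoms, and }P(d'<\Lambda<d'')>0. \tag{3.1}
$$
Let $\Omega_1=\{\Lambda>d''\}$ and $\Omega_2=\{\Lambda<d'\}$. Put
$$
\Lambda_i=\big(\Lambda-E(\Lambda\mid\Omega_i)\big)1_{\Omega_i}\quad(i=1,2),\qquad\Lambda_3=E(\Lambda\mid\psi)-J\psi .
$$
The decomposition $\Lambda=J\psi+\Lambda_1+\Lambda_2+\Lambda_3$ is orthogonal, and by (3.1) none of its terms vanishes. Put $a_i=\|\Lambda_i\|/J$. We identify $a$ with its coordinate vector $(a_1,a_2,a_3)^\top$, so that $A=a_1^2+a_2^2+a_3^2$.

For positive definite $3\times3$ matrices, define
$$
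F(\Sigma)=\Sigma_{33}+\tfrac12\big(\Sigma_{11}+\Sigma_{22}+\log(\Sigma_{11}\Sigma_{22})\big)-2-\log\det\Sigma .
$$
With $\succeq$ denoting the semidefinite order, put
$$
\Delta^*=\begin{cases}\Delta(a_3^2),&\delta>0,\\[2pt]\min\{F(\Sigma):\Sigma\succeq I+aa^\top\},&\delta=0.\end{cases} \tag{3.2}
$$
On $\Sigma\succeq I$ we have $F(\Sigma)\ge\frac12\operatorname{tr}\Sigma-2-\log\det\Sigma$. Hence the minimum is attained and is continuous in $a$.

**Theorem 3.1.** *Under (1.1), (1.2) and (3.1), with the model and $\varepsilon,\delta,\tau$ fixed,*
$$
n(\alpha)=z^2-\Delta^*+o(1)\qquad\text{as }\alpha\to0 .
$$
*Two-stage estimates attain this expansion.*

We prove the lower bound here and the upper bound in Section 4. The lower bound randomizes the contamination in three ways: once for each kind of error, and once for the cost.

**Lemma 3.2.** *Let $H$ be as in Section 2. Let $\lambda_0,\lambda_+,\lambda_-$ be centered normal laws, possibly degenerate, on subspaces $H_0,H_+,H_-$ of $H'$. Assume:*

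*(i) for each $h\in H_\pm$, we have $g_\pm+ch\in\mathcal G$ for all small $c>0$;*

*(ii) each $h\in H_0$ equals $Z\mu(h)$ for some $\mu(h)\in H$ whose small positive multiples are admissible.*

*Let $p_0$ and $p_\pm$ be the densities of $\lambda_0*\mathcal N(0,I+aa^\top)$ and $\lambda_\pm*\mathcal N(0,I)$ on $H'$. Then*
$$
\liminf_{\alpha\to0}\big(n(\alpha)-z^2\big)\ge-\int p_0\log\frac{p_0^2}{p_+p_-}. \tag{3.3}
$$

**Proof.** It suffices to prove (3.3) for finitely supported laws on the three subspaces. Indeed, approximate the normal laws by such laws, weakly and in second moments. The log densities converge pointwise and are uniformly bounded by $C(1+\|y\|^2)$ in absolute value, while $(1+\|y\|^2)p_0(y)$ converges in $L^1$. So the right side of (3.3) converges.

Fix $\beta$ and $R>0$. For each $\alpha$, apply Lemma 2.2 to an estimate of cost $n\le n(\alpha)+\beta$. Let $\pi_\pm$ be the image of $\lambda_\pm$ under $h\mapsto h/z$. Average (2.3) over the drifts $\mu(h)/z$, $h\sim\lambda_0$. These choices are admissible for small $\alpha$. For $|u|\le R$, put
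$$
\varphi^u(y)=\varphi_j(\sqrt{s_j}\,y)\quad\text{if }s_j\le z^2+u<s_{j+1}.
$$

Consider the cost first. For $s_j\le z^2$, the Cauchy–Schwarz inequality gives $E_{\mu(h)/z}\varphi_j(Z_j)\le C(E_0\varphi_j(Z_j))^{1/2}$, which is controlled by (2.9). For $|s_j-z^2|\le R+\beta$, the averaged density of $Z_j/\sqrt{s_j}$ tends to $p_0$ in $L^1$. Therefore
$$
n+\beta\ge z^2-R-Ce^{-R/C}+\int_{-R}^R\!\int(1-\varphi^u)p_0\,dy\,du-o(1), \tag{3.4}
$$
with $C$ independent of $R$ and $\alpha$.

Now consider the errors. Define $p_{\pm,j}$ like $p_\pm$, but with $\lambda_\pm$ scaled by $\sqrt{s_j}/z$. Substitute $x=S_j$ and $y=Z_j/\sqrt{s_j}$, and abbreviate $y'=y+ax/\sqrt{s_j}$. The $j$th term of (2.4) becomes
$$
(2\pi s_j)^{-1/2}e^{-s_j/2}\int\varphi_j(\sqrt{s_j}\,y)\rho_j(y)\,dy,
$$
where
$$
\rho_j(y)=\int_0^\beta\!\!\int e^{-r/2-x^2/(2s_j)}\sqrt{p_{+,j}p_{-,j}}\,(y')\ \gamma_r\Big(x-\tfrac12\log\frac{p_{+,j}}{p_{-,j}}(y')\Big)dx\,dr .
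$$
Put $q=\sqrt{p_+p_-}$. Along any choice of $j$ with $|s_j-z^2|\le R+\beta$, Fatou's lemma gives
$$
\liminf_{\alpha\to0}\rho_j(y)\ge q(y)\int_0^\beta e^{-r/2}dr .
$$
The right side is integrable, so the shortfall of $\rho_j$ below it tends to zero in $L^1$. Since $\alpha\sim(2\pi z^2)^{-1/2}e^{-z^2/2}$, (2.4) implies
$$
\int_{-R}^Re^{-u/2}\int\varphi^uq\,dy\,du\le2+o(1). \tag{3.5}
$$

Combining (3.4) and (3.5) gives
$$
n+\beta+2\ge z^2-Ce^{-R/C}+\int p_0\Big[\int_{-R}^R\min\Big(1,\frac q{p_0}e^{-u/2}\Big)du-R\Big]dy-o(1).
$$
The bracket is at least $-2|\log(q/p_0)|$, and it tends to $2+2\log(q/p_0)$ as $R\to\infty$. Let $\alpha\to0$, then $R\to\infty$, then $\beta\to0$. $\square$

**Proof of the lower bound in Theorem 3.1.** For $i=1,2$, restrict $\Lambda$ to $\{1/m<q_i<m\}$, center it on that set, and normalize. This gives bounded centered unit functions $v_i$ with $|v_i|\le Cq_i$. They are orthogonal to every function of $\psi$, and they tend to $\Lambda_i/\|\Lambda_i\|$ as $m\to\infty$.

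Take $H=\operatorname{span}(\psi,\Lambda,v_1,v_2)$, and complete $v_1,v_2$ to an orthonormal basis of $H'$, choosing the sign so that $a$ has positive third coordinate. The coordinates of $a$ tend to $(a_1,a_2,a_3)$. By continuity of (3.2), it is enough to prove the bound in terms of these coordinates, which we again call $a_i$.

Let $\delta>0$. Both $q_1$ and $q_2$ occur in each of $g_+,g_-$ with nonzero coefficients. So (i) and (ii) hold with $H_0=H_\pm=\operatorname{span}(v_1,v_2)$. Give all three laws covariance $LI$ on this plane. The integral in (3.3) is then
$$
\Delta\Big(a_3^2+\frac{a_1^2+a_2^2}{1+L}\Big).
$$
Let $L\to\infty$.

Let $\delta=0$. Then (i) holds with $H_+=\mathbb Rv_1$ and $H_-=\mathbb Rv_2$. Every $\mu\in\operatorname{span}(v_1,v_2,\tau\Lambda-\psi)$ is centered and satisfies $|\mu|\le C(q_1+q_2)$, so its small multiples are admissible. As $Z(\tau\Lambda-\psi)=a$ and $a_3>0$, (ii) holds with $H_0=H'$. For any $\Sigma\succeq I+aa^\top$ we can thus arrange that
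$$
p_0=\mathcal N(0,\Sigma),\quad p_+=\mathcal N\big(0,\operatorname{diag}(\Sigma_{11},1,1)\big),\quad p_-=\mathcal N\big(0,\operatorname{diag}(1,\Sigma_{22},1)\big). \tag{3.6}
$$
The integral in (3.3) then equals $F(\Sigma)$. $\square$

## 4. Construction of sequential estimates

For a bounded, everywhere defined function $f$ with $\int f\,dP=0$, put
$$
Y_N(f;s)=N^{-1/2}\sum_{i\le sN}f(x_i)-s\langle f,g_0\rangle .
$$
Our rules inspect $Y_N(w;\cdot)$ at finitely many fixed times, for finitely many such functions $w$ that are orthogonal to $\Lambda$. From the values seen so far they determine a stopping time $\nu$, bounded away from $0$ and $\infty$, and a bounded shift $b$. Both are a.e. continuous functions of these values. We then put
$$
\nu_N=\lfloor\nu N\rfloor,\qquad T_N=\theta+N^{-1/2}\,\frac{Y_N(\psi;\nu)+b}{J\nu}. \tag{4.1}
$$

**Lemma 4.1.** *Let $(t_N)$ be bounded and $W_N\in\mathcal W_{N,t_N}$. Every subsequence has a further subsequence along which, jointly for finitely many $f$ and as processes on compact time intervals,*
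$$
Y_N(f;s)-s(t_N+\tau)\langle f,\Lambda\rangle\ \Rightarrow\ B_f(s)-s\langle f,\psi\rangle+R_f(s). \tag{4.2}
$$
*The $B_f$ are Brownian motions with covariances $\langle f,f'\rangle$ per unit time. The $R_f$ are nonrandom and linear in $f$, with $|R_f(s)|\le Cs\sup|f|$, where $C$ depends only on $\varepsilon,\delta$. The function $D=-R_\psi$ is nondecreasing. Moreover, $|R_f|\le LD$ if there are constants $c',c''$ such that*
$$
|f-c''|\le L(\tau d''-\psi)\qquad\text{and, when }\delta>0,\qquad|f-c'|\le L(\psi-\tau d'). \tag{4.3}
$$

**Proof.** By the Jordan decomposition, each $Q$ satisfying (1.3) has the form
$$
Q=(1-\varepsilon N^{-1/2})P_{\theta+tN^{-1/2}}+N^{-1/2}\big((\varepsilon+\delta)Q''-\delta Q'\big)
$$
with probability measures $Q',Q''$. Hence, uniformly in $Q$ and bounded $t$,
$$
N^{1/2}\int f\,dQ=\langle f,t\Lambda+g_+\rangle+r_f+o(1),
$$
where
$$
r_f=(\varepsilon+\delta)\Big(\int f\,dQ''-\langle f,q_1\rangle\Big)-\delta\Big(\int f\,dQ'-\langle f,q_2\rangle\Big).
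$$
In particular,
$$
-r_\psi=(\varepsilon+\delta)\int(\tau d''-\psi)\,dQ''+\delta\int(\psi-\tau d')\,dQ'\ge0,
$$
and (4.3) implies $|r_f|\le-Lr_\psi$. By the Arzelà–Ascoli theorem, the partial sums of the $r_f$, divided by $N$, converge along a subsequence. Their limit is $R_f$. Now use (1.5) and the invariance principle for independent bounded summands. $\square$

Write $B=B_\psi$ and $X(s)=B(s)-s-D(s)$. The limiting overshoot probability of (4.1) is at most the supremum, over the limits in Lemma 4.1, of
$$
\Pr\big(X(\nu)+b\ge0\big). \tag{4.4}
$$
The cost can likewise be computed in these limits, because $\nu$ is bounded. Undershooting is treated by reversing the parameter axis. This changes the signs of $\Lambda,\psi,b$ and interchanges the two tails. The choice $\nu=z^2$, $b=0$ is the local form of Rieder's estimate and shows that $n(\alpha)\le z^2$.

**Theorem 4.2.** *Assume (1.1) and (1.2), and let $0<\alpha<\frac12$. If $A=0$, then $n(\alpha)=z^2$. If $A>0$, some two-stage estimate has level $\alpha$ and cost less than $z^2$. The case $A=0$ occurs exactly when $\Lambda$ takes, almost surely, only one positive value, one negative value, and possibly zero.*

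**Proof.** The first assertion follows from Theorem 2.3. Next, $A=0$ means that $\psi^*=c\Lambda$ a.e., necessarily with $0<c<1$. This forces $\Lambda\in\{d'/c,0,d''/c\}$. Conversely, if $\Lambda$ has the stated form, then $\psi^*$ is centered and vanishes where $\Lambda$ does, so it is proportional to $\Lambda$.

Let $A>0$. Bounded functions are dense in $\{1,\Lambda\}^\perp$, so this space contains a bounded unit function $w$ with $\langle w,\psi\rangle\ne0$. Put $s=z^2/2$ and $U=s^{-1/2}Y_N(w;s)$. In the limit, $U=m+\xi$, where $\xi$ is standard normal and $|m|\le M$ for a fixed $M$. Take $b=0$ and
$$
\nu=z^2+c\,u(U),\qquad u(x)=1-\frac{1\{|x|>L\}}{\Phi(-L)},
$$
with $L$ large and then $c>0$ small. Since $Eu(m+\xi)\le-1$ for every $m$, the cost is at most $z^2-c$.

Let $k=s^{1/2}\langle w,\psi\rangle$, so that $0<k^2\le z^2/2$. Given $\xi$, the variable $B(\nu)$ is $\mathcal N(k\xi,\nu-k^2)$. Hence (4.4) is at most
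$$
E\,\Phi\Big(\frac{k\xi-\nu}{\sqrt{\nu-k^2}}\Big). \tag{4.5}
$$
At $c=0$ this equals $\alpha$. Its derivative in $c$ at zero is $-\int u(m+x)G(x)\,dx$, where
$$
G(x)=-\gamma_1(x)\,\frac{\partial}{\partial\nu}\Phi\Big(\frac{kx-\nu}{\sqrt{\nu-k^2}}\Big)\Big|_{\nu=z^2}.
$$
We have $\int G=\omega(z^2)>0$. Because $k\ne0$, also $|G(x)|\le Ce^{-\kappa x^2/2}$ for some $\kappa>1$. The derivative is thus at most
$$
-\omega(z^2)+\frac1{\Phi(-L)}\int_{|x|>L-M}|G(x)|\,dx,
$$
which is negative for large $L$. For this $L$, the second derivative of (4.5) is bounded near $c=0$, uniformly in $m$. So (4.5) is at most $\alpha$ for small $c$. For undershooting, replace $k$ by $-k$. $\square$

**Theorem 4.3.** *For each $\alpha\in(0,\frac12)$, the infimum of $n(\alpha)$ over all models satisfying (1.1) and (1.2) is $K(\alpha)$. It is approached by exponential families on four points, with any prescribed ratio $\varepsilon:\delta$.*

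**Proof.** Theorem 2.3 gives one inequality. For the other, fix $\zeta>0$. Call a stopping time an *interval rule* if it has the form $\min\{s_j:j\ge1,\ |B(s_j)|\ge c_j\}$, with $c_m=0$ for some $m$.

We first show that a finite mixture of interval rules has $r(\nu)<\alpha$ and $E\nu<K(\alpha)+\zeta$. This reduction is classical; compare Lai (1973). Take a nearly optimal time in (1.4), round it up to a fine grid, and delay it by one step. By (2.5), this strictly lowers $r$. Truncation at a large $s_m$ preserves both strict inequalities.

Among times with values in $\{s_1,\dots,s_m\}$, minimize $r(\nu)+cE\nu$, for $c\ge0$, by backward induction. By (2.5), the gain from the option to continue at $s_j$ is
$$
G_j=\Big(\tfrac12\int_0^\beta e^{-(s_j+r)/2}\gamma_r\,dr-c\beta+G_{j+1}*\gamma_\beta\Big)^+,\qquad G_m=0 .
$$
Each $G_j$ is even and nonincreasing in $|x|$. Thus interval rules minimize every nonnegative combination of $r(\nu)$ and $E\nu$. Separation of convex sets in the plane now gives the required mixture.

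Let $\Lambda$ take the values $\pm1$ with probability $(1-p)/2$ each, and the values $\pm1/p$ with probability $p/2$ each. Consider the exponential family that it generates. Choose $\eta$ so that $d''=-d'=p^{-1/4}$. Then $\tau=(1-p+p^{1/2})^{-1/2}$, and $\varepsilon,\delta$ may be any pair with $\varepsilon+2\delta=2\tau\eta$.

Let $w$ be the unit function proportional to $\pm1$ at $\Lambda=\pm1$ and to $\mp(1-p)$ at $\Lambda=\pm1/p$. It is orthogonal to $1$ and $\Lambda$. As $p\to0$, we have $\|w-\psi\|\to0$, and $w$ satisfies both inequalities in (4.3) with $L=O(p^{1/4})$.

Apply the mixture of interval rules to $Y_N(w;\cdot)$, with $b=0$. By Anderson's (1955) inequality, shifting a centered normal vector cannot increase the probability of a symmetric convex set. So no nonrandom drift increases $\Pr(\nu>s_j)$, and the cost is less than $K(\alpha)+\zeta$.

On the event in (4.4), $D(\nu)\le\max_{s\le s_m}B(s)$. On that event, and up to time $\nu$, the monitored process differs from $B(s)-s$ by at most
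$$
L\max_{s\le s_m}B(s)+\max_{s\le s_m}|B_{w-\psi}(s)|+s_m\|w-\psi\| .
$$
This bound does not involve the contamination, and it tends to zero in probability as $p\to0$. Let $\nu^\circ$ be the same rule applied to $B(s)-s$. The values of this process on the grid almost surely miss the boundaries. So, outside an event of vanishing probability, an overshoot implies $\nu=\nu^\circ$ and $B(\nu^\circ)-\nu^\circ\ge0$. By symmetry of the rule, the latter event has probability $r<\alpha$. Undershooting is symmetric. $\square$

**Proof of the upper bound in Theorem 3.1.** Take $v_1,v_2$ as in Section 3. Let $v_3$ be a Lipschitz function of $\psi$ that has unit norm, is orthogonal to $1$ and $\psi$, and is close to $\Lambda_3/\|\Lambda_3\|$. The functions $\psi,v_1,v_2,v_3$ are orthonormal. By continuity of (3.2), we may replace $a_i$ by $\langle v_i,\Lambda\rangle/J$. Then $w_i=v_i-a_i\psi$ is orthogonal to $\Lambda$, and $w=(w_1,w_2,w_3)$ has covariance $\Sigma_0=I+aa^\top$.

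Put $I_+=I_-=\{3\}$ if $\delta>0$. Put $I_+=\{2,3\}$ and $I_-=\{1,3\}$ if $\delta=0$. For $i\in I_+$, the function $v_i$ satisfies (4.3). For $i\in I_-$, it satisfies the version with the tails interchanged.

*Step 1.* Given $\zeta>0$, we find bounded continuous functions $u_\pm$ on $\mathbb R^3$ such that, for $\xi\sim\mathcal N(0,I)$,
$$
\sup\{Ee^{u_\pm(\xi+h)}:h_i=0\text{ for }i\in I_\pm\}<1, \tag{4.6}
$$
$$
\inf_{m\in\mathbb R^3}E(u_++u_-)(m+\Sigma_0^{1/2}\xi)\ge\Delta^*-\zeta. \tag{4.7}
$$
We start with quadratic functions for which the expectations in (4.6) equal $1$, and (4.7) holds with $\zeta=0$. If $\delta>0$, take
$$
u_\pm(y)=\log\big(\gamma_{1+a_3^2}(y_3)/\gamma_1(y_3)\big).
$$

If $\delta=0$, take $u_\pm=\log(p_0/p_\pm)$, with the densities (3.6) at a minimizer $\Sigma$ of (3.2). Then $e^{u_+}$ is the conditional $p_0$-density of $(y_2,y_3)$ given $y_1$, divided by the standard normal density. So its expectations in (4.6) equal $1$, and likewise for $u_-$. Differentiation of $F$ shows that $u_++u_-$ is a constant plus $y^\top\nabla F(\Sigma)y$. The expectation in (4.7) is therefore
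$$
F(\Sigma)+\operatorname{tr}\big[\nabla F(\Sigma)(\Sigma_0+mm^\top-\Sigma)\big]\ge F(\Sigma),
$$
because $\Sigma_0+mm^\top$ lies in the convex set over which $\Sigma$ minimizes $F$.

To obtain boundedness, first replace $u_\pm$ by
$$
\log\frac{e^{u_\pm(y)}+c\exp\big(\frac14\sum_{i\in I_\pm}y_i^2\big)}{1+3c},
$$
with $c>0$ small. The supremum in (4.6) is now at most $(1+2c)/(1+3c)$, and (4.7) loses at most $2\log(1+3c)$. The new functions are bounded below. They depend only on the coordinates in $I_+\cup I_-$, and their sum tends to infinity with these coordinates.

Now truncate both functions from above at a high level. This preserves (4.6). It preserves (4.7) outright when the relevant coordinates of $m$ lie outside a large ball. On that ball the loss is arbitrarily small, by Dini's theorem.

*Step 2.* Let $|u_\pm|\le M$. Put $s=z^2-2M-1$ and $U=s^{-1/2}Y_N(w;s)$. Use (4.1) with
$$
\nu=z^2-u_+(U)-u_-(U),\qquad b=\tfrac12\big(u_+(U)-u_-(U)\big). \tag{4.8}
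$$
By (4.7), the cost is at most $z^2-\Delta^*+\zeta$.

It remains to check the level. Write $D=D(s)$ and $r=\nu-s\in[1,4M+1]$. The density of $X(s)$ at $x$ is
$$
\gamma_s(x+s+D)\le(2\pi s)^{-1/2}e^{-s/2-D-x}.
$$
Given $X(s)=x$ and $U$, the event in (4.4) has probability at most $\Phi((x+b-r)/\sqrt r)$, since $D(\cdot)$ is nondecreasing. Given only $X(s)=x$, Lemma 4.1 shows that
$$
U=\xi+s^{-1/2}\big(R_v(s)-ax\big),\qquad\xi\sim\mathcal N(0,I),
$$
with $|R_{v_i}(s)|\le CD$ for $i\in I_+$. This law is within total variation $C(D+|x|)/z$ of the law of $\xi+h$, where $h$ does not depend on $x$ and $h_i=0$ for $i\in I_+$.

Replacing $U$ by $\xi+h$ changes our bound for (4.4) by $O(\alpha/z)$, uniformly in the contamination. Indeed, $(2\pi s)^{-1/2}e^{-s/2}=O(\alpha)$, the factor $(1+D)e^{-D}$ is bounded, and
$$
\int(1+|x|)e^{-x}\sup_{b,r}\Phi\Big(\frac{x+b-r}{\sqrt r}\Big)dx<\infty,
$$
the supremum being over the bounded ranges of $b$ and $r$. After this replacement we can integrate over $x$ first:
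$$
e^{-s/2}\int e^{-x}\Phi\Big(\frac{x+b-r}{\sqrt r}\Big)dx=e^{b-\nu/2}=e^{-z^2/2}e^{u_+(\xi+h)} .
$$
Thus (4.4) is at most
$$
\alpha(1+o(1))\,Ee^{u_+(\xi+h)}+O(\alpha/z).
$$
By (4.6), this is less than $\alpha$ for small $\alpha$. For undershooting, $b$ becomes $-b$ and $u_+$ becomes $u_-$. $\square$

## 5. Complementary remarks

For a fixed sample, neighborhoods with the same value of $\varepsilon+2\delta$ have the same minimax risk. Under (3.1) this fails for sequential sampling at all sufficiently small levels. To see it, note that $F(\Sigma)$ is the sum of the Kullback–Leibler divergences of $p_0$ from $p_+$ and $p_-$ in (3.6). Passing to the third marginals gives $F(\Sigma)\ge\Delta(\Sigma_{33}-1)\ge\Delta(a_3^2)$. Equality would force $y_2$ to be standard normal under $p_0$, whereas $\Sigma_{22}\ge1+a_2^2>1$. So $\Delta^*$ is strictly larger for $\delta=0$ than for any $\delta>0$. The remainder in Theorem 3.1 is not claimed to be uniform in $\delta$.

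The function $\Delta$ in Theorem 2.3 cannot be lowered at any $A>0$. In the four-point family, $A$ depends continuously on the truncation point. It tends to zero as that point approaches $1/p$, and it is of order $p^{-1/2}$ at the point $p^{-1/4}$. Spread the four atoms over short intervals and adjust the truncation point. This gives models that satisfy (3.1), have the prescribed $A$, and have $a_1,a_2$ arbitrarily small. Their $\Delta^*$ is arbitrarily close to $\Delta(A)$.

The numerical value quoted for Theorem 4.3 comes from Anderson (1960), whose test and accompanying lower bound place $K(.05)$ near $1.9$, against $z^2\approx2.71$. The functions $e^{u_\pm}$ in Section 4 are likelihood ratios against the closest mixture, a device familiar from Grünwald, de Heide and Koolen (2024).

The lower bounds use only contiguous, identically distributed contamination. The constructions are valid over the full neighborhoods (1.3), with contamination that may be singular and may vary between observations. They are local at $\theta$, in the sense of Definition 1.1, and we have not combined them into one procedure for the whole parameter set. For $A>0$ and a fixed $\alpha$, the exact value of $n(\alpha)$ in a given model remains open.
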